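# No-trade theorems for incentive problems with persistent hidden income

Claude

*Autonomous unpublished manuscript*

**Abstract.** An impatient agent privately observes a Markov income, can save in secret at the principal's positive interest rate and can leave any contract. We give conditions under which the optimal contract is a lump sum followed by self-insurance. Absolute risk aversion is nonincreasing, the finite income chain has monotone likelihood ratios, and transfers are bounded. In addition, the desire to save under self-insurance rises with income on a bounded invariant range of wealth that contains the lump sum. With CRRA utility and two income states such a range exists however persistent income is. In general the last condition cannot be dropped. We also treat closed economies without storage. If the autarkic bond price rises with income, some contract departs from autarky if and only if fiat money can have value.

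*JEL classification:* C61, D52, D82, E21, E40

*Keywords:* Dynamic contracts; Persistent private information; Limited commitment; Self-insurance; Money

## 1. Introduction

A central aim of dynamic contract theory is to explain why markets are incomplete. The allocation most in need of explanation is that of Bewley (1980), Huggett (1993) and Aiyagari (1994), in which a household with persistent income holds one riskless asset subject to a borrowing limit. It is usually defended by saying that income and savings are hard to observe and repayment is hard to enforce. But a long-term contract can reward good records, threaten exclusion, use lotteries and screen households by their beliefs about future income. The defence is complete only if none of these devices helps.

Recursive methods formulate this question without settling it. Messner, Pavoni and Sleet (2012) develop primal and dual recursions that can combine hidden information with limited commitment. With Markov private shocks, their primal state is a vector of promises, one for each shock, confined to an unknown set. Their dual state is a vector of Pareto weights. With hidden saving, the promise must also be indexed by wealth.

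We solve a class of such problems without computing either recursion. Throughout, absolute risk aversion is nonincreasing, income follows a finite chain with monotone likelihood ratios, and transfers are bounded. There are three main conclusions.

First, suppose that under self-insurance the desire to save rises with income on a bounded invariant range of wealth. If the interest rate is positive and below the rate of time preference, self-insurance from any wealth in that range is the unique cheapest way to deliver its utility (Theorem 1). No insurer can profitably enter such an economy, even one who knows each household's initial wealth and income. A closed-economy version also covers a zero interest rate (Theorem 2).

Second, suppose that saving is impossible, the chain is irreducible and stationary, and the autarkic bond price rises with income. Then a closed economy can depart from autarky if and only if it has a stationary monetary equilibrium (Theorem 3). A single inequality decides the matter. Record keeping, exclusion and lotteries cannot start trade where money cannot.

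Third, with a finite horizon and a committed agent, a bond market with the natural debt limit is efficient whenever bond holdings rise with income (Theorem 4). This result assumes positive transition probabilities and an Inada condition. It extends the conclusion of Cole and Kocherlakota (2001) to persistent income.

The argument has a primal and a dual part. The primal part restricts the unknown set of promises. Measure the surplus from any contract in goods, using marginal utility under self-insurance. We show that this surplus rises with income and wealth. The dual part uses inverse marginal utilities as Pareto weights. Since surplus is largest where marginal utility is smallest, no contract is worth more to the agent than it costs. We use neither a first-order approach nor convexity of the incentive constraints.

Section 2 contains examples and Section 3 the framework. Sections 4 and 5 give the primal and dual arguments. Section 6 treats closed economies. Section 7 covers the failure of the saving condition and the case of commitment. Proofs are in the appendices.

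*Literature.* The closest work is Cole and Kocherlakota (2001). They derive a bond economy from hidden income and hidden storage, assuming i.i.d. income, nonincreasing absolute risk aversion and a committed agent. We use their deviation, in which a rich agent imitates a poor one and stores the difference. With persistence the two agents also disagree about the future, and the main task is to control that disagreement. Allen (1985) obtains self-insurance when the agent can also borrow in secret. Doepke and Townsend (2006) and Ábrahám and Pavoni (2008) give recursive methods for hidden assets.

With observable shocks, Bulow and Rogoff (1989) show that the ability to save after default eliminates borrowing. Alvarez and Jermann (2000), Krueger and Uhlig (2006) and Hellwig and Lorenzoni (2009) relate the possibility of trade to interest rates. Prepaid state-contingent insurance remains available in those settings. Hendren (2013) gives a static no-trade condition under adverse selection. Kocherlakota (1998) shows that record keeping can replicate money, and Theorem 3 gives a converse for the existence of trade.

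Persistent private information is studied by Fernandes and Phelan (2000), by Bloedel, Krishna and Leukhina (2025) and, together with limited enforcement, by Broer, Kapička and Klein (2017). Pavoni, Sleet and Messner (2018) and Shen, Kübler and Zhou (2025) extend the dual method. To our knowledge, the results below are new for persistent income.

## 2. Examples

**Example 1** *(No storage).* A continuum of agents has logarithmic utility and discount factor $\delta$. Income is 1 or 2 and switches with probability $1/20$. Goods are perishable, and anyone may revert to autarky.

Suppose first that income is observable. Let high earners pay $\varepsilon$ and receive $20\varepsilon$ next period if their income falls. For small $\varepsilon$ this is feasible and self-enforcing whenever $\delta>1/2$.

With hidden income everyone would claim the benefit. A deposit paying zero interest is immune to this, but attracts a high earner only if $\delta(19/20+2/20)>1$. Theorem 3 shows that no other contract does better. Autarky is the only feasible outcome exactly when $\delta\le 20/21$.

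**Example 2** *(Persistent employment risk).* An agent with CRRA utility moves between two income levels according to a chain with nonnegative autocorrelation. She starts without wealth and can save in secret at a positive interest rate below her rate of time preference. By Proposition 1 and Corollary 1, every contract that changes her consumption loses money.

**Example 3** *(Advance notice).* Utility is CRRA and incomes are $\omega_1<\omega_2=\omega_3$. State 3 is followed by states 2 and 3 with equal probability. State 2 is followed by state 1, which is absorbing. Thus state 2 is notice of a layoff. An agent under notice is needier than a secure worker, yet saves more. Section 7 shows that an insurer can use this to sell profitable insurance.

## 3. A framework with hidden income and limited commitment

Time is $t=0,1,\dots$. A shock $s_t\in\mathbb S=\{1,\dots,S\}$ follows a Markov chain with transition matrix $Q$. Income is $\omega_{s_t}$, where $0<\omega_1\le\dots\le\omega_S$. The agent has utility $u:(0,\infty)\to\mathbb R$ and discount factor $\delta\in(0,1)$. The gross interest rate satisfies $R\ge1$ and $\delta R<1$. Put $\beta=1/R$.

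**Assumption 1.**

(i) $u$ is $C^2$, $u'>0>u''$, and $A=-u''/u'$ is nonincreasing.

(ii) $Q(s,j')Q(r,j)\le Q(s,j)Q(r,j')$ whenever $s<r$ and $j<j'$.

### 3.1. Self-insurance

An agent with cash $a\ge0$ who saves on her own obtains
$$
v(a,s)=\max_{0\le k<a+\omega_s}\Big\{u(a+\omega_s-k)+\delta\sum_{s'}Q(s,s')v(Rk,s')\Big\}. \tag{1}
$$
Let $k(a,s)$ be her saving, $c(a,s)$ her consumption and $\theta(a,s)=u'(c(a,s))$. Her shadow bond price and risk-adjusted probabilities are
$$
p(a,s)=\frac{\delta\sum_{s'}Q(s,s')\theta(Rk(a,s),s')}{\theta(a,s)},\qquad
Q^*(s'|a,s)=\frac{\delta Q(s,s')\theta(Rk(a,s),s')}{p(a,s)\theta(a,s)}. \tag{2}
$$
The Euler condition is
$$
p(a,s)\le\beta,\quad\text{with equality if }k(a,s)>0. \tag{3}
$$
The bond price in autarky is
$$
p^A(s)=\delta\sum_{s'}Q(s,s')\frac{u'(\omega_{s'})}{u'(\omega_s)}. \tag{4}
$$

**Assumption 2.** There is $\bar a\in[0,\infty)$ such that, for every $a\in[0,\bar a]$:

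(i) $Rk(a,s)\le\bar a$ for all $s$;

(ii) $k(a,s)$ and $p(a,s)$ are nondecreasing in $s$.

Part (ii) says that the desire to save rises with income. By (3), the condition on $p$ matters only among agents who save nothing. The assumption concerns problem (1) alone, so it can be checked from the policy function of a solved model. It also follows from conditions on primitives. Let $A_\infty=\lim_{c\to\infty}A(c)$.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $\bar a$ satisfies Assumption 2(i), then it satisfies Assumption 2(ii) provided that*
$$
s\mapsto e^{A(\bar a+\omega_S)\omega_s}\sum_{s'}Q(s,s')e^{-A(\omega_1)\omega_{s'}}\quad\text{is nondecreasing.} \tag{5}
$$

*(b) Suppose that $R=1$ or $\delta Re^{A_\infty(\omega_S-\omega_1)}<1$. Then Assumption 2 holds for all large $\bar a$ if income is i.i.d., or if $u$ is CARA and $p^A$ is nondecreasing. If $S=2$, it holds for $\bar a=\min\{a\ge0:Rk(a,2)\le a\}$.*

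**Proof.** See Appendix A. □

For CRRA utility $A_\infty=0$, so the supposition in (b) is automatic.

### 3.2. Contracts

**Definition 1.** A *contract* consists of a countable set of nodes, an initial node $n_0$ and a finite set of messages at each node. Each node and message determine a finitely supported lottery over pairs $(\tau,n')$ of a transfer to the agent and a next node. Transfers are bounded: $|\tau|\le\bar\tau$ for some $\bar\tau$. At every node one message, *exit*, makes the current and all later transfers zero.

At date $t$ the agent holds cash $b_t\ge0$, observes $s_t$ and sends a message. After seeing the outcome of the lottery, she saves $\tilde k_t\ge0$ and consumes
$$
\tilde c_t=b_t+\omega_{s_t}+\tau_t-\tilde k_t>0.
$$
Her next cash is $b_{t+1}=R\tilde k_t$. The randomization is independent of the income process, and the principal sees neither income nor saving. Direct mechanisms are included by taking report histories as nodes.

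Let $U(n,b,s)$ be the supremum of the agent's expected discounted utility from node $n$. Cash is $O((t+1)R^t)$, $u$ is concave and $\delta R<1$, so expected utility is well defined and $U<\infty$. Exit gives $U(n,b,s)\ge v(b,s)$. An *outcome* of a contract is the process generated by an optimal strategy.

For $R>1$, the cost of an outcome is $\mathscr C=E\sum_t\beta^t\tau_t$. Given a distribution $\pi$ of $s_0$ and an agent without cash, the principal's primal and dual value functions are
$$
W^*(x)=\sup\Big\{-\mathscr C:\ \sum_s\pi(s)U(n_0,0,s)=x\Big\},\qquad
V^*(\mu)=\sup_x\{W^*(x)+\mu x\}. \tag{6}
$$
The first supremum is over contracts and their outcomes.

## 4. A primal restriction on promises

Order $[0,\bar a]\times\mathbb S$ coordinatewise. The first step shows that Assumption 2 orders agents' attitudes to future risk as well as their saving.

**Lemma 1.** *Under Assumptions 1 and 2, the functions $c$, $k$ and $p$ are nondecreasing on $[0,\bar a]\times\mathbb S$. The distribution $Q^*(\cdot|a,s)$ is nondecreasing on this set in the sense of first-order stochastic dominance.*

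**Proof.** See Appendix B. □

The value in goods of a consumption change $\Delta>-c$, and the associated loss, are
$$
g(c,\Delta)=\frac{u(c+\Delta)-u(c)}{u'(c)},\qquad L(c,\Delta)=\Delta-g(c,\Delta). \tag{7}
$$
Strict concavity gives $L\ge0$, with equality only at $\Delta=0$. Also $g(c,\Delta)=\int_0^\Delta u'(c+y)/u'(c)\,dy$. The integrand is nondecreasing in $c$ for $y>0$ and nonincreasing in $c$ for $y<0$. Hence $g$ is nondecreasing in $c$ for either sign of $\Delta$, as in Pratt (1964).

Now compare an agent who has the contract and cash $a+d\ge0$ with a self-insurer who has cash $a\in[0,\bar a]$. Define the *normalized promise*
$$
Z(n,d;a,s)=\frac{U(n,a+d,s)-v(a,s)}{\theta(a,s)}. \tag{8}
$$

**Proposition 2.** *Let Assumptions 1 and 2 hold. For every contract:*

*(i) $Z(n,d;a,s)\ge0$ if $d\ge0$;*

*(ii) $Z(n,d;a,s)$ is nondecreasing in $(a,s)$;*

*(iii) $Z(n,d;a,s)\le d+C$ for a constant $C$.*

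**Proof.** See Appendix B. □

Behind (ii) is the following deviation. A higher type sends the messages of a lower type, and departs from her own self-insurance plan by the same amounts as the lower type departs from his. This is feasible because her plan saves more. She values the current departure more because she is less risk averse. She values the continuation more by Lemma 1.

Thus every contract generates normalized promises in the same known cone. Nothing more about the endogenous state space will be needed.

## 5. A dual bound and the optimal contract

Take an outcome of a contract. Alongside it, and with the same shocks, run the self-insurance plan from some $a_0\in[0,\bar a]$. Write
$$
a_{t+1}=Rk(a_t,s_t),\quad c_t=c(a_t,s_t),\quad d_t=b_t-a_t,\quad \Delta_t=\tilde c_t-c_t .
$$
Put $Z_t=Z(n_t,d_t;a_t,s_t)$ and $L_t=L(c_t,\Delta_t)$. Let $E_t$ condition on the history up to and including $s_t$.

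**Proposition 3.** *Under Assumptions 1 and 2, at every history of positive probability,*
$$
Z_t+E_tL_t\le E_t[\Delta_t+\beta Z_{t+1}]. \tag{9}
$$

**Proof.** See Appendix C. □

Inequality (9) values the agent's surplus at the Pareto weight $1/\theta(a_t,s_t)$. It uses only the principal's discount factor and the true probabilities, so it can be summed to bound costs. Let
$$
x(a)=\sum_s\pi(s)v(a,s),\qquad \mu(a)=\Big(\sum_s\pi(s)\theta(a,s)\Big)^{-1}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $R>1$, and fix $a\in[0,\bar a]$. Suppose that the agent starts with cash $b\ge0$ and that $s_0$ has distribution $\pi$. Every outcome of every contract that gives her expected utility $x$ satisfies*
$$
b+\mathscr C\ \ge\ a+\mu(a)\big(x-x(a)\big)+E\sum_t\beta^tL(c_t,\tilde c_t-c_t), \tag{10}
$$
*where $c_t$ is self-insurance consumption from $a_0=a$. Consequently,*
$$
W^*(x(a))=-a,\qquad V^*(\mu(a))=\mu(a)x(a)-a.
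$$
*Both values are attained by paying $a$ at date 0 and nothing afterwards. Every outcome that attains either value has $\tilde c_t=c_t$ almost surely for all $t$.*

**Proof.** See Appendix C. □

Take $b=a$ and let $\pi$ be a point mass. Exit guarantees $x\ge x(a)$, so (10) gives a no-trade result.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $R>1$. For each initial state in $[0,\bar a]\times\mathbb S$, every outcome of every contract has $\mathscr C\ge0$. The inequality is strict unless consumption equals self-insurance consumption almost surely.*

The corollary holds for each initial state separately, so it does not depend on adverse selection at the signing date. Nor does it depend on competition between insurers.

## 6. Closed economies and money

Consider a unit mass of agents whose initial states have some distribution on $[0,\bar a]\times\mathbb S$. Each keeps her initial cash and is offered a contract, which may depend on her initial state. Outcomes are assumed measurable in that state, and aggregates are identified with expectations.

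**Theorem 2.** *Let Assumptions 1 and 2 hold, with $R\ge1$. Let $c_t$ be each agent's self-insurance consumption from her initial state. If $E\tilde c_t\le Ec_t$ for every $t$, then $\tilde c_t=c_t$ almost surely for every $t$.*

**Proof.** See Appendix C. □

With $R=1$ the asset can be read as fiat money at a constant price level. Present values may then diverge, and liabilities can be rolled over forever. The theorem shows that this does not help.

A *stationary monetary equilibrium* is an invariant distribution of $(a,s)$ under the policy of (1) with $R=1$, in which $a$ has a finite positive mean. This mean is the real value of the money stock. Invariance implies that the goods market clears.

Now remove the asset, so that $b_t=\tilde k_t=0$ and exit leads to autarky. The only frictions left are hidden income and limited commitment. Call an outcome *feasible* if $E\tau_t\le0$ for every $t$.

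**Theorem 3.** *Let Assumption 1 hold. Let $Q$ be irreducible, let $s_0$ have the stationary distribution, and let $p^A$ be nondecreasing. The following are equivalent.*

*(i) In the economy without assets, some contract has a feasible outcome whose transfers are not almost surely all zero.*

*(ii) $\delta\sum_{s'}Q(S,s')u'(\omega_{s'})>u'(\omega_S)$.*

*(iii) A stationary monetary equilibrium exists.*

*When they hold, a contract with two nodes besides exit has a feasible outcome that Pareto dominates autarky.*

**Proof.** See Appendix C. □

Assumption 2 is not a hypothesis here, so all conditions are on primitives. The impossibility part covers nonstationary and random contracts, and includes the case of equality in (ii).

## 7. Extensions and variations

*When needy agents save more.* The willingness to lock up funds can be verified even when income cannot. The next result uses an illiquid deposit as a screening device, an idea related to Kocherlakota (2003).

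**Proposition 4.** *Let Assumption 1 hold and let $R>1$. Suppose that $k(a_0,s_0)>0$, and put $a_1=Rk(a_0,s_0)$. Suppose that, for some $K>0$, the set $H=\{s:k(a_1,s)\ge K\}$ satisfies*
$$
Q^*(H|a_0,s_0)>Q(s_0,H).
$$
*Then some contract makes an agent in state $(a_0,s_0)$ strictly better off and has negative cost. These hypotheses hold in Example 3 for $s_0=3$ and all large $a_0$.*

**Proof.** See Appendix D. □

The displayed inequality says that large savers have above-average marginal utility. The proposition is not a full converse to Theorem 1, since saving can fail to be monotone without this happening.

*Committed agents.* Let the dates be $0,\dots,T$ and drop the exit message from Definition 1. The agent can still save in secret, but cannot borrow in secret. Set $U=-\infty$ where she cannot keep consumption positive, and consider only outcomes with finite utility.

The benchmark is now a bond economy. Holdings $k_t(a,s)$ may be negative, subject to $k_T=0$ and positive consumption. Define $v_t$, $\theta_t$, $x(a)$ and $\mu(a)$ from this problem. Let $J_t$ be intervals of cash levels above $-\omega_1\sum_{j=0}^{T-t}\beta^j$ such that $Rk_t(a,s)\in J_{t+1}$ whenever $t<T$ and $a\in J_t$.

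**Theorem 4.** *In this finite-horizon problem, let Assumption 1 hold, let all entries of $Q$ be positive, and let $u'(0+)=\infty$. Suppose that $k_t(a,s)$ is nondecreasing in $s$ for all $t$ and $a\in J_t$. Then (10) holds for every $a\in J_0$, with sums ending at $T$. The bond allocation is the unique cheapest consumption allocation that a contract can use to deliver $x(a)$.*

**Proof.** See Appendix D. □

With i.i.d. income, $k_t$ is an increasing function of $a+\omega_s$, so the monotonicity hypothesis holds automatically. This is the case corresponding to Cole and Kocherlakota (2001).

## 8. Conclusion

Persistence enlarges the state space of an incentive problem, but need not enlarge what contracts can achieve. Under Assumptions 1 and 2, every contract delivers the most surplus to those who need it least, and self-insurance is optimal. Without assets, the same ordering reduces the existence of trade to the demand for money.

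Two questions remain open. We have not given a condition for the optimality of self-insurance that is both necessary and sufficient. And for CRRA utility with more than two states, Assumption 2 must be checked from the solution of (1) when persistence is too high for (5).

## Appendix A. Proofs from Section 3

Let $k^T,c^T,\theta^T$ refer to problem (1) with $T$ periods remaining, so that $k^1=0$. We use the following standard facts about the income fluctuation problem (see Schechtman and Escudero, 1977; Stokey, Lucas and Prescott, 1989).

- For finite and infinite horizons, the value function is strictly concave and $C^1$ in $a$, with derivative $u'(c)$.
- Both policies are continuous and nondecreasing in $a$, and consumption is strictly increasing.
- The first-order condition characterizes the maximizer.
- $k^T\uparrow k$ pointwise.

We also use two elementary facts about distributions on $\mathbb S$.

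**(O1)** Let $s\le r$, and let $w,\hat w$ be positive with $\hat w/w$ nondecreasing. By Assumption 1(ii), the distribution proportional to $Q(r,\cdot)\hat w$ dominates the one proportional to $Q(s,\cdot)w$ in likelihood ratio, hence in first order.

**(O2)** If $w>0$ is nonincreasing and $z$ is nondecreasing, then $E[wz]/E[w]\le E[z]$ under any distribution. This is Chebyshev's inequality.

**Lemma 2.** *Under Assumption 1, for finite and infinite horizons, $c\ge\omega_1$, $c$ is nondecreasing in $s$, and $\log\theta$ is convex in $a$. For the infinite horizon, $p$ is nondecreasing in $a$ and $c(a,s)\to\infty$ as $a\to\infty$.*

**Proof.** The first three properties hold for $T=1$ and are preserved by pointwise limits. Assume them for $T$ and consider horizon $T+1$.

If saving is zero, then $c\ge\omega_1$. Otherwise $u'(c)\le\delta Ru'(\omega_1)$, with the same conclusion.

Fix $a$ and $s<r$, and index the choices by the shock. If $c_r<c_s$, then $k_r>k_s\ge0$, and
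$$
u'(c_r)=\delta R\sum_jQ(r,j)\theta^T(Rk_r,j)\le\delta R\sum_jQ(s,j)\theta^T(Rk_s,j)\le u'(c_s).
$$
This is a contradiction.

For convexity, a property going back to Neave (1971), put
$$
h=\log u',\qquad \phi(k)=\log\Big(\delta R\sum_jQ(s,j)\theta^T(Rk,j)\Big).
$$
Both functions are strictly decreasing. Both are convex, $\phi$ because sums of log-convex functions are log-convex. The number $\ell=\log\theta^{T+1}(a,s)$ satisfies
$$
a+\omega_s=h^{-1}(\ell)+\kappa(\ell),
$$
where $\kappa(\ell)=\phi^{-1}(\ell)$ for $\ell<\phi(0)$ and $\kappa(\ell)=0$ otherwise. The right side is convex and strictly decreasing in $\ell$. Its inverse is therefore convex, which completes the induction.

Next let $a<a'$. If $k(a',s)>0$, then $p(a',s)=\beta\ge p(a,s)$. Otherwise saving is zero at both points, and $p(a,s)\le p(a',s)$ by (2).

Finally, suppose that $c(a,1)\uparrow\hat c<\infty$. Then $k(a,1)\to\infty$, and for large $a$ the Euler equation gives $\theta(a,1)\le\delta R\theta(Rk(a,1),1)$. In the limit $u'(\hat c)\le\delta Ru'(\hat c)$, which is false. Since $c(a,s)\ge c(a,1)$, the last claim follows. □

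**Proof of Proposition 1.** (a) Write $\overline A=A(\omega_1)$ and $\underline A=A(\bar a+\omega_S)$. The argument also allows $\bar a=\infty$, with $\underline A=A_\infty$.

Suppose that $k^T(a,\cdot)$ is nondecreasing for all $a\le\bar a$, as it is for $T=1$. For $s<r$ we then have
$$
0\le c^T(a,r)-c^T(a,s)\le\omega_r-\omega_s.
$$
As $c^T\ge\omega_1$, the function $\theta^T(a,s)e^{\overline A\omega_s}$ is nondecreasing in $s$. Apply (O1) with $w(j)=\hat w(j)=e^{-\overline A\omega_j}$, and then (5). It follows that
$$
e^{\underline A\omega_s}\sum_jQ(s,j)\theta^T(Rk,j)
$$
is nondecreasing in $s$ whenever $0\le Rk\le\bar a$.

For $a\le\bar a$, the product $e^{\underline A\omega_s}u'(a+\omega_s-k)$ is nonincreasing in $s$ wherever consumption is positive. Hence
$$
m(k,s)=\frac{\delta\sum_jQ(s,j)\theta^T(Rk,j)}{u'(a+\omega_s-k)}
$$
is nondecreasing in $s$. It is strictly decreasing in $k$.

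Take $k=k^{T+1}(a,s)$, so that $Rk\le Rk(a,s)\le\bar a$. If $k>0$ and $r>s$, then $m(k,r)\ge m(k,s)=\beta$, and so $k^{T+1}(a,r)\ge k$. If $k=0$ this conclusion is trivial. By induction and passage to the limit, $k(a,\cdot)$ is nondecreasing.

The monotonicity of $m(0,\cdot)$ also passes to the limit. It orders $p$ among types who do not save, and (3) handles the rest.

(b) We first bound saving. If $R=1$, then $k(a,s)\le a$ for large $a$, because $c(a,s)\to\infty$. For general $R$, suppose that $k(a,\cdot)$ is nondecreasing at some $a$ and that $Rk(a,S)>a$. Then
$$
\theta(a,S)\le\delta R\,\theta(a,1)\le\delta R\,e^{A(c(a,1))(\omega_S-\omega_1)}\theta(a,S).
$$
If $\delta Re^{A_\infty(\omega_S-\omega_1)}<1$, this is impossible for large $a$.

In the i.i.d. and CARA cases, (5) holds with $\bar a=\infty$. Monotonicity therefore holds at every $a$, and the bound shows that $[0,\bar a]$ is invariant for all large $\bar a$.

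Now let $S=2$. We always have $Rk(a,1)\le a$, since otherwise $\theta(a,1)\le\delta R\theta(a,1)$. Thus $k(a,2)>k(a,1)$ whenever $Rk(a,2)>a$. By the bound and continuity, the stated minimum $\bar a$ exists, and $[0,\bar a]$ is invariant.

If $\bar a>0$, then on this interval $k(a,2)\ge k(a,1)$ and $k(a,2)>0$, so $p(a,2)=\beta\ge p(a,1)$. If $\bar a=0$, then $k(0,\cdot)=0$ and $p(0,1)=p^A(1)\le\delta\le p^A(2)=p(0,2)$. □

## Appendix B. Proofs from Section 4

**Proof of Lemma 1.** The claims about $c,k,p$ follow from Appendix A and Assumption 2. For the claim about $Q^*$, we show that the risk aversion of $v$ falls with income.

Using right derivatives, define
$$
\alpha(a,s)=-\partial_a^+\log\theta(a,s),\qquad
\gamma(k,s)=-\partial_k^+\log\sum_jQ(s,j)\theta(Rk,j).
$$
Both logarithms are convex and strictly decreasing on $[0,\infty)$. They are Lipschitz, because $c\ge\omega_1$ and $c$ is 1-Lipschitz in $a$. So $\alpha$ and $\gamma$ are finite, positive and nonincreasing in their first arguments. Moreover, $\gamma(k,s)$ is $R$ times the mean of $\alpha(Rk,j)$ under the distribution proportional to $Q(s,j)\theta(Rk,j)$.

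Let $\chi(a,s)=1$ if $p(a,s)=\beta$, and $\chi(a,s)=0$ otherwise. Risk tolerances add, as in Wilson (1968):
$$
\frac1{\alpha(a,s)}=\frac1{A(c(a,s))}+\frac{\chi(a,s)}{\gamma(k(a,s),s)}. \tag{11}
$$
Indeed, if $p(a,s)<\beta$, saving is zero near $a$ and (11) is immediate. If $p(a,s)=\beta$, the Euler equation holds with equality at all larger cash levels. A rise in cash then lowers $\log u'(c)$ and $\log\sum_jQ(s,j)\theta(Rk,j)$ by the same amount. The rise in cash is the sum of the rises in $c$ and $k$. Dividing by the common fall and taking limits gives (11).

Define
$$
\Lambda=\sup\Big\{\frac{\alpha(a,r)}{\alpha(a,s)}:\ 0\le a\le\bar a,\ s\le r\Big\}.
$$
Since $\alpha$ is bounded above and away from zero on $[0,\bar a]\times\mathbb S$, we have $1\le\Lambda<\infty$.

Fix $a\le\bar a$ and $s\le r$, and index choices at $a$ by the shock. We have $c_s\le c_r$, $k_s\le k_r$ and $\chi_s\le\chi_r$. Furthermore,
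$$
\gamma(k_r,r)\le\gamma(k_s,r)\le\Lambda\gamma(k_s,s).
$$
For the second inequality, use (O1) to couple the two distributions so that the draw for $r$ is at least the draw for $s$. Then apply the definition of $\Lambda$ at $Rk_s\le\bar a$. By (11),
$$
\frac1{\alpha(a,s)}\le\frac1{A(c_r)}+\frac{\Lambda\chi_r}{\gamma(k_r,r)}
=\frac{\Lambda}{\alpha(a,r)}-\frac{\Lambda-1}{A(c_r)}.
$$
Put $\eta=\min_j\alpha(\bar a,j)/A(\omega_1)>0$. Multiplying by $\alpha(a,r)$ and taking the supremum gives $\Lambda\le\Lambda-\eta(\Lambda-1)$. Hence $\Lambda=1$.

It follows that, for $0\le y\le y'\le\bar a$,
$$
\frac{\theta(y',j)}{\theta(y,j)}=\exp\Big(-\int_y^{y'}\alpha(z,j)\,dz\Big)
$$
is nondecreasing in $j$. Given $(a,s)\le(a',r)$, take $y=Rk(a,s)$ and $y'=Rk(a',r)$, and apply (O1). □

**Proof of Proposition 2.** Normalize $u(\omega_1)=0$. Let $U^T(n,b,s)$ be the supremum of expected discounted utility over the first $T$ periods. After these periods the agent can exit and consume her resources, so $U^T\le U$. Truncating any strategy gives $\liminf_TU^T\ge U$. Thus $U^T\to U$.

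Let $\hat v^T(a,s)$ be the utility of the first $T$ periods of the *infinite-horizon* self-insurance plan. Put
$$
Z^T(n,d;a,s)=\frac{U^T(n,a+d,s)-\hat v^T(a,s)}{\theta(a,s)}.
$$
Then $Z^0=0$ and $Z^T\to Z$. It suffices to prove the claims for each $Z^T$, with $C$ independent of $T$.

(i) If $d\ge0$, the agent can exit, consume $d$ in addition, and otherwise follow the self-insurance plan. So $Z^T\ge0$.

(ii) Write actual saving as $k(a,s)+e$. Subtract the recursion for $\hat v^{T+1}$ from the Bellman equation for $U^{T+1}$ and use (2). This gives
$$
Z^{T+1}(n,d;a,s)=\max_{\text{message}}E\sup_e\Big\{g\big(c(a,s),d+\tau-e\big)+p(a,s)\,\zeta(n',e;a,s)\Big\}, \tag{12}
$$
where
$$
\zeta(n',e;a,s)=\sum_{s'}Q^*(s'|a,s)\,Z^T\big(n',Re;Rk(a,s),s'\big).
$$
The expectation is over the lottery $(\tau,n')$. The supremum is subject to
$$
k(a,s)+e\ge0,\qquad c(a,s)+d+\tau-e>0,
$$
and equals $-\infty$ if no $e$ qualifies.

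Assume (ii) for $Z^T$ and let $(a,s)\le(a',r)$. Fix $(\tau,n')$ and an $e$ that is feasible at $(a,s)$. By Lemma 1 it is feasible at $(a',r)$, and the term in $g$ is at least as large there. Lemma 1 and the induction hypothesis also give
$$
\zeta(n',e;a,s)\le\zeta(n',e;a',r).
$$
If $p(a,s)=p(a',r)$, the products $p\zeta$ are ordered in the same way. Otherwise $p(a,s)<p(a',r)\le\beta$, so $k(a,s)=0$ and $e\ge0$. Then $\zeta(n',e;a,s)\ge0$ by (i), and the products are again ordered. Taking suprema, expectations and maxima in (12) proves (ii) for $Z^{T+1}$.

(iii) Let $M=u'(\omega_1)\max\{\bar a,\bar\tau/(1-\delta)\}$. We claim that $Z^T\le d+M/\theta(a,s)$. This holds for $T=0$ because $d\ge-\bar a$.

If it holds for $T$, the expression in braces in (12) is at most
$$
d+\tau-e\big(1-Rp(a,s)\big)+\frac{\delta M}{\theta(a,s)}.
$$
By (3), either $Rp=1$, or $Rp<1$ and $e\ge0$. The expression is therefore at most $d+\bar\tau+\delta M/\theta\le d+M/\theta$. Take $C=M/u'(\bar a+\omega_S)$. □

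## Appendix C. Proofs from Sections 5 and 6

**Proof of Proposition 3.** An optimal strategy remains optimal after every history of positive probability. Hence
$$
U(n_t,b_t,s_t)=E_t\Big[u(\tilde c_t)+\delta\sum_{s'}Q(s_t,s')U(n_{t+1},b_{t+1},s')\Big].
$$
Subtract (1) and divide by $\theta(a_t,s_t)$. With $z(s')=Z(n_{t+1},d_{t+1};a_{t+1},s')$, we obtain
$$
Z_t=E_t\Big[g(c_t,\Delta_t)+p(a_t,s_t)\sum_{s'}Q^*(s'|a_t,s_t)z(s')\Big].
$$
The function $z$ is determined before $s_{t+1}$ is drawn, and it is nondecreasing by Proposition 2.

If $p(a_t,s_t)<\beta$, then $a_{t+1}=0$, so $d_{t+1}\ge0$ and $z\ge0$. In every case, therefore,
$$
p(a_t,s_t)\sum_{s'}Q^*(s'|a_t,s_t)z(s')
\le\beta\sum_{s'}Q^*(s'|a_t,s_t)z(s')
\le\beta\sum_{s'}Q(s_t,s')z(s').
$$
The last step is (O2) with $w=\theta(a_{t+1},\cdot)$. Substituting $g=\Delta-L$ gives (9). □

**Proof of Theorem 1.** The two budget constraints give $\Delta_t=d_t+\tau_t-\beta d_{t+1}$. Multiply (9) by $\beta^t$, take expectations and sum over $t<T$:
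$$
EZ_0+E\sum_{t<T}\beta^tL_t\le b-a+E\sum_{t<T}\beta^t\tau_t+\beta^TE[Z_T-d_T].
$$
The last term is at most $\beta^TC$, which tends to zero. By Proposition 2(ii) and (O2),
$$
EZ_0\ge\frac{E[\theta(a,s_0)Z_0]}{E[\theta(a,s_0)]}=\mu(a)\big(x-x(a)\big).
$$
Letting $T\to\infty$ proves (10).

With $b=0$, (10) bounds $W^*(x(a))$ and $V^*(\mu(a))$ above by the stated values. The lump sum attains them. Any outcome that attains either must have $L_t=0$, and hence $\Delta_t=0$, almost surely for all $t$. □

**Proof of Theorem 2.** Run each agent's benchmark from her own initial cash. Then $d_0=0$ and $Z_0\ge0$. Put $\bar c=\bar a+\omega_S$ and $z_t=EZ_t$.

At each history, $\theta(a_t,s_t)Z_t$ is the expected discounted sum of the differences $u(\tilde c_{t+j})-u(c_{t+j})$. Concavity therefore gives
$$
Z_t\le\frac{u'(\omega_1)}{u'(\bar c)}\sum_{j\ge0}\delta^jE_t|\Delta_{t+j}|. \tag{13}
$$
Since $E|\Delta_t|\le E\tilde c_t+Ec_t\le2\bar c$, the numbers $z_t$ are well defined and bounded above.

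Because $E\Delta_t\le0$, inequality (9) gives $z_t+EL_t\le\beta z_{t+1}$. By induction $z_t\ge0$. As $\beta\le1$,
$$
z_t+EL_t\le z_{t+1}. \tag{14}
$$
Thus $z_t$ is nondecreasing and $\sum_tEL_t<\infty$.

Fix $\varepsilon\in(0,\omega_1)$ and put $\lambda=\min\{L(\bar c,\varepsilon),L(\bar c,-\varepsilon)\}>0$. The function $L$ is convex in $\Delta$, zero at $\Delta=0$ and nonincreasing in $c$. Hence $|\Delta_t|\le\varepsilon+\varepsilon L_t/\lambda$. Since $\varepsilon$ is arbitrary, $E|\Delta_t|\to0$.

By (13), $\limsup_tz_t\le0$. So $z_t=0$ for all $t$, and (14) gives $L_t=0$ almost surely. □

**Proof of Theorem 3.** Throughout, $k$ and $c$ refer to (1) with $R=1$.

*Suppose that (ii) fails.* Then $p^A(s)\le1$ for every $s$. By induction on $T$, the first-order condition gives $k^T(0,s)=0$ for all $s$. Thus $k(0,\cdot)=0$, $p(0,\cdot)=p^A$, and $v(0,\cdot)$ is the value of autarky. Assumption 2 holds with $\bar a=0$.

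The proofs of Propositions 2 and 3 and Theorem 2 now apply to an agent who cannot save. One sets $d=e=0$ throughout. The exit strategy in Proposition 2(i) requires no saving, and the higher type in Proposition 2(ii) uses the same $e=0$ as the lower type.

Feasibility is $E\tilde c_t\le E\omega_{s_t}=Ec_t$. By Theorem 2 all transfers vanish almost surely, so (i) fails.

For $a>0$ we have $c(a,s)>c(0,s)=\omega_s$, and hence $k(a,s)<a$. An invariant distribution with finite mean has $Ek(a,s)=Ea$, so it is concentrated on $a=0$. Thus (iii) fails.

*Suppose that (ii) holds.* Then $k(0,s)>0$ for some $s$. Otherwise $p(0,S)=p^A(S)>1$, contrary to (3).

By Lemma 2, a large interval $[0,\bar a]$ is invariant. The policy is continuous, so the chain on $[0,\bar a]\times\mathbb S$ has an invariant distribution. Its marginal on $\mathbb S$ is the stationary distribution $\pi$, which is positive. Hence
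$$
Ea=Ek(a,s)\ge\sum_s\pi(s)k(0,s)>0.
$$
This proves (iii).

For (i), choose $\varepsilon\in(0,\omega_1)$ so small that
$$
u(\omega_S-\varepsilon)-u(\omega_S)+\delta\sum_{s'}Q(S,s')\big[u(\omega_{s'}+\varepsilon)-u(\omega_{s'})\big]>0. \tag{15}
$$
Use nodes $j\in\{0,1\}$, starting from 0. The message $j'\in\{0,1\}$ gives the transfer $\varepsilon(j-j')$ and leads to node $j'$. Exit is never better than choosing 0 forever.

The agent faces a finite discounted decision problem. Let $\varphi(j,s)$ be her largest optimal message. By concavity, $u(\omega_s+\varepsilon j-\varepsilon j')$ has increasing differences in $(j,j')$, so $\varphi$ is nondecreasing in $j$. By (15), type $S$ at node 0 does strictly better than in autarky. In particular, $\varphi(0,\cdot)$ is not identically zero.

Feasibility follows from the argument of Loynes (1962). Let $j_0=0$ and $j_{t+1}=\varphi(j_t,s_t)$. Let $\hat\jmath_t$ follow the same recursion from $\hat\jmath_1=0$. Monotonicity gives $j_{t+1}\ge\hat\jmath_{t+1}$. By stationarity, $\hat\jmath_{t+1}$ has the law of $j_t$. Therefore
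$$
E\tau_t=\varepsilon(Ej_t-Ej_{t+1})\le0.
$$
Also $\tau_0\ne0$ with positive probability. No type loses relative to autarky, and type $S$ gains. □

## Appendix D. Proofs from Section 7

**Proof of Proposition 4.** Lower $K$ slightly, so that $k(a_1,s)>K$ on $H$ and $k(a_1,s)<K$ off $H$. Choose $q$ with
$$
\beta Q(s_0,H)<q<\beta Q^*(H|a_0,s_0).
$$
The contract charges $\varepsilon q$ at date 0. At date 1 the agent may either exit or take the transfers $\tau_1=\varepsilon-K$ and $\tau_2=RK$. There are no other transfers.

Let $v^K$ be the supremum in (1) under the extra restriction $k\ge K$. An agent who has paid the premium and reaches date 1 with cash $b$ obtains
$$
\max\{v(b,s),\,v^K(b+\varepsilon,s)\}.
$$
Take $\varepsilon>0$ and $(b,\varepsilon)$ near $(a_1,0)$. For $s\in H$ the restriction is slack, so she strictly prefers the deposit.

For $s\notin H$, fix a feasible $K'\in(k(a_1,s),K)$. By concavity, $v^K(b+\varepsilon,s)$ is at most the objective of (1) at cash $b+\varepsilon$ and saving $K'$. By continuity, this is strictly below $v(b,s)$. So exactly the types in $H$ deposit.

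Let $F$ be the strictly concave objective of (1) at $(a_0,s_0)$, and put $k_0=k(a_0,s_0)$. Under the contract, the date-0 value of saving $k$ is at most $F(k)+\delta\varepsilon u'(\omega_1)$. By (2) and (3), its value at $k_0$ is
$$
F(k_0)+\varepsilon\,\theta(a_0,s_0)\big[\beta Q^*(H|a_0,s_0)-q\big]+o(\varepsilon).
$$
For small $\varepsilon$ she therefore strictly prefers the contract. Her optimal saving exists and tends to $k_0$ as $\varepsilon\to0$. The deposit itself has zero present value, so the cost is $\varepsilon[\beta Q(s_0,H)-q]<0$.

In Example 3, Assumption 1 holds. Since $u'(c)\to0$, the Euler condition implies $k(a,s)\to\infty$ as $a\to\infty$. For large $a_0$, both $k(a_0,3)$ and $k(a_1,2)$ are thus positive.

Suppose that $c(a_1,2)=c(a_1,3)$. The two types then save the same amount $k>0$, and their Euler equations give
$$
\theta(Rk,1)=\tfrac12\theta(Rk,2)+\tfrac12\theta(Rk,3).
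$$
But $\theta(Rk,3)\le\theta(Rk,2)=\theta(Rk+\omega_2-\omega_1,1)<\theta(Rk,1)$, a contradiction. By Lemma 2, $c(a_1,2)<c(a_1,3)$.

Type 2 therefore saves strictly more than type 3 and has strictly higher marginal utility. These are the only successors of state 3, so $K=k(a_1,2)$ satisfies the hypothesis. □

**Proof of Theorem 4.** Positive transition probabilities and $u'(0+)=\infty$ make the bond problem interior. Its Euler equation holds with equality, so $p=\beta$ at every date $t<T$.

The inductions in Lemma 2 show that $\theta_t$ is nonincreasing in $s$ and log-convex in $a$. Here $\kappa=\phi^{-1}$ throughout, because there is no corner.

Define $\alpha_t$ and $\gamma_t$ as in Lemma 1, with $\gamma_t$ computed from $\theta_{t+1}$. At the last date, $\alpha_T(a,s)=A(a+\omega_s)$ is nonincreasing in $s$. Suppose that $\alpha_{t+1}$ has this property on $J_{t+1}$. For $a\in J_t$ and $s\le r$, log-convexity and (O1) give
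$$
\gamma_t(k_r,r)\le\gamma_t(k_s,r)\le\gamma_t(k_s,s).
$$
Formula (11), with $\chi=1$, then gives $\alpha_t(a,r)\le\alpha_t(a,s)$. As at the end of the proof of Lemma 1, $Q_t^*$ is stochastically nondecreasing on $J_t\times\mathbb S$ for each $t<T$.

Define $Z$ at each date by (8), with zero continuation after date $T$. Recursion (12) holds, and actual saving must still satisfy $k_t(a,s)+e\ge0$. Any $e$ feasible for a lower state is feasible for a higher one. Since $p$ is constant, backward induction shows that $Z$ is nondecreasing in $(a,s)$, with $-\infty$ allowed as a value. Nonnegativity of $Z$, the only consequence of exit used in that induction, is not needed.

For the same reason (9) holds for $t=0,\dots,T$, with $Z_{T+1}=0$. Since $k_T=0$, we have $d_{T+1}=R\tilde k_T\ge0$. Summing as in the proof of Theorem 1 gives (10).

It remains to implement the bond allocation for an agent without cash. Ask her to report income, and pay her bond-economy consumption minus reported income. Along every report path these transfers have present value $a$. Any combination of reports and hidden saving thus yields a consumption plan that is affordable in the bond economy. Truthful reporting without hidden saving is therefore optimal, and it costs $a$. Uniqueness follows from the loss term in (10). □
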